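# Selective Disclosure in the Pooled Data Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pooled data problem, each test returns the histogram of the labels in a chosen set of items. We ask which functions of the labels can be recovered from such tests while nothing further is learned about a typical item, and we give a complete answer for arbitrary non-adaptive designs. The function must merge the $k$ most common labels and separate all others, and $k$ must be a point at which an explicit entropy sequence meets its concave envelope. The slope of the envelope then gives the optimal number of tests, with a strong converse. In every other case, no number of tests suffices. We also show that the known phase transition for Bernoulli testing is the last in a sequence of all-or-nothing transitions. Finally, we drop the secrecy requirement and determine exactly which functions are cheaper to recover than the full label vector. Here Bernoulli testing is optimal for sufficiently rare labels, but is strictly suboptimal in general.

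## 1 Introduction

Suppose that each member of a large population carries one of three variants of a gene, and that an assay applied to a pool reports how many members of the pool carry each variant. We wish to find the carriers of the third variant, without learning which of the other two is carried by anyone else. The assay always reports all three counts, so the only thing under our control is the choice of pools. Can the pools be chosen to achieve this?

This measurement model is the *pooled data* problem [1, 2, 3], for which privacy was one of the original motivations. The cost of recovering every label is known exactly: El Alaoui *et al.* [2] proved an upper bound, and Scarlett and Cevher [3] matched it. The converse in [3] hands the rare labels to the decoder by means of a genie, and shows that the common ones still cannot be found. In this paper, we ask when the tests themselves can play the part of the genie, revealing some labels and nothing else. In the example above, if the first two variants are equally common, this turns out to be possible precisely when the third has frequency at most $\epsilon_0\approx 0.227$.

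### 1.1 Problem setup

There are $p$ items, whose labels $\beta=(\beta_1,\dots,\beta_p)$ are i.i.d. on $[d]=\{1,\dots,d\}$ with distribution $\pi$. We keep $d$ and $\pi$ fixed as $p\to\infty$, and order the labels so that $\pi_1\ge\dots\ge\pi_d>0$.

A non-adaptive *design* is a matrix $\mathbf X\in\{0,1\}^{n\times p}$ with columns $x_1,\dots,x_p$. It may be random, but is independent of $\beta$ and known to the decoder. With $e_1,\dots,e_d$ denoting the standard basis of $\mathbb R^d$, the outcomes of the $n$ tests form the matrix
$$\mathbf Y=\sum_{j=1}^p x_je_{\beta_j}^{T}\in\mathbb Z^{n\times d}.$$
Its $t$-th column $\mathbf Y_t$ lists the counts of label $t$. The *cost* of a sequence of designs is $\limsup_{p\to\infty}\frac{n\log p}{p}$.

A function of a label is described by a partition $\mathcal P$ of $[d]$ into *cells*. We write $\mathcal P(\beta)$ for the vector listing the cell of each item, and $P_{\rm e}(\mathcal P)$ for the least error probability in estimating this whole vector from $(\mathbf X,\mathbf Y)$. Anything further that is learned about individual items is measured by the *leakage*
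$$L(\mathcal P)=\frac1p\sum_{j=1}^p I\big(\beta_j;\mathbf Y\,\big|\,\mathbf X,\mathcal P(\beta)\big). \tag{1}$$
A sequence of designs *selectively discloses* $\mathcal P$ if $P_{\rm e}(\mathcal P)\to0$ and $L(\mathcal P)\to0$.

### 1.2 Contributions and comparisons to existing bounds

For a non-negative vector $\nu$ with sum $|\nu|$, let $h(\nu)=\sum_t\nu_t\log\frac{|\nu|}{\nu_t}$. For $k\in[d]$, define
$$s_k=\pi_1+\dots+\pi_k,\qquad F_k=h(\pi_1,\dots,\pi_k),\qquad \mathcal P_k=\big\{[k],\{k+1\},\dots,\{d\}\big\}.$$
Let $\bar F_1,\dots,\bar F_d$ be the least concave sequence with $\bar F_k\ge F_k$ for all $k$, and set
$$\gamma_k=2(\bar F_k-\bar F_{k-1})\quad(2\le k\le d),\qquad\gamma_1=\infty,\qquad\gamma_{d+1}=0. \tag{2}$$
These numbers are non-increasing in $k$. The threshold of [2, 3] for recovering all of $\beta$ is the first slope,
$$\gamma^*=\max_{k\ge2}\frac{2F_k}{k-1}=\gamma_2.$$
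Our results, summarized in Table 1, give an operational meaning to the rest of the envelope.

| Goal | Designs | Threshold on the cost |
|---|---|---|
| Recover $\beta$ [2, 3] | arbitrary | $\gamma_2$ |
| Selectively disclose $\mathcal P_k$, where $F_k=\bar F_k$ | arbitrary | $\gamma_{k+1}$ |
| Selectively disclose any other partition | arbitrary | impossible |
| Find the items with label $t\ge2$ | Bernoulli | $\gamma_t$ |
| Find the items with label $t$, under condition (3) | arbitrary | $\gamma_t$ |

*Table 1: Exact thresholds. All rows except the first are contributions of this paper.*

1. We classify the partitions that can be selectively disclosed, and find the optimal cost for each (Theorem 1).
2. We determine what Bernoulli tests reveal about individual items below $\gamma^*$. The labels appear in up to $d-1$ abrupt steps, rarest first (Theorem 2).
3. Without a leakage constraint, we characterize the partitions that cost less than $\gamma^*$. We find the exact cost for rare labels, and give a design that strictly improves on Bernoulli testing in other cases (Theorem 3).

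The closest earlier results are in [2, 3]. In [2, Thm. 2], the exponent of the expected number of wrong solutions under Bernoulli testing is shown to be $\max_{k\ge2}\{F_k-\frac\gamma2(k-1)\}$ at cost $\gamma$. The envelope is implicit in that formula, and the recovery half of Theorem 2 is essentially the upper bound of [2] applied to merged labels. However, an expected number of solutions does not determine what is learned about an individual, and it says nothing about other designs. The converses of [3], for both exact and approximate recovery, do cover all designs. They work by counting outcomes, so they cannot exclude anything once $n$ is large. That method also falls short of Theorem 3(ii), as Example 1 shows.

Other work has addressed message passing [4, 5, 6], sparse labels [7], efficient approximate recovery [8], and noise [9]. We are not aware of earlier thresholds for recovering a function of the labels, with or without secrecy. Single all-or-nothing transitions are known in sparse regression [10] and group testing [11]. Our item-by-item notion of secrecy is an asymptotic relative of perfect sample privacy [12], where the released statistic may be designed freely. Here the exact histograms are always released, and only the pools are designed.

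**Notation.** Logarithms are natural, $H_2$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. The subscript $-j$ omits coordinate $j$. For a partition $\mathcal Q$, we write $\operatorname{rk}\mathcal Q=d-|\mathcal Q|$ and $F_\nu(\mathcal Q)=\sum_{C\in\mathcal Q}h((\nu_t)_{t\in C})$. Thus $F_\pi(\mathcal Q)=H(\beta_1|\mathcal Q(\beta_1))$ and $F_\pi(\mathcal P_k)=F_k$.

## 2 Main results

### 2.1 Phase transition for selective disclosure

The one-cell partition needs no tests, and the partition into singletons is the problem solved in [2, 3]. The following theorem covers all remaining partitions.

**Theorem 1.** (Selective disclosure) *Let $\mathcal P$ be a partition of $[d]$ with $d-k+1$ cells, where $2\le k\le d-1$.*

*(i) If $\mathcal P=\mathcal P_k$ and $F_k=\bar F_k$, then $\mathcal P$ can be selectively disclosed at cost $\gamma_{k+1}$. At any smaller cost, $L(\mathcal P)\to0$ implies $P_{\rm e}(\mathcal P)\to1$.*

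*(ii) Otherwise, $L(\mathcal P)\to0$ implies $P_{\rm e}(\mathcal P)\to1$ for every sequence of designs, whatever the number of tests.*

Hence at most $d-2$ of these partitions can be selectively disclosed. If $\pi$ is uniform then none can, by Lemma 1(b) below.

**Remark 1.** One could weaken (1) by conditioning only on the cell $\mathcal P(\beta_j)$ of the item in question. This lowers the $j$-th term by $I(\beta_j;\mathcal P(\beta)|\mathbf X,\mathbf Y,\mathcal P(\beta_j))\le H_2(P_{\rm e})+P_{\rm e}\log d$, so it leads to the same notion of selective disclosure.

### 2.2 Successive phase transitions under Bernoulli testing

**Theorem 2.** (Bernoulli testing) *Let $\mathbf X$ have i.i.d. $\mathrm{Bernoulli}(q)$ entries for a fixed $q\in(0,1)$, and let $n=\lfloor\gamma p/\log p\rfloor$. If $\gamma_{k+1}<\gamma<\gamma_k$ for some $k\in[d]$, then $P_{\rm e}(\mathcal P_k)\to0$ and $L(\mathcal P_k)\to0$.*

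In this range, every item with a label above $k$ is identified, while a typical remaining item retains its prior distribution conditioned on $[k]$. By Pinsker's inequality, the least achievable expected fraction of wrongly estimated labels tends to $s_k-\pi_1$. The approximate recovery curve of Bernoulli testing is therefore a staircase.

### 2.3 Recovery without a leakage constraint

Let $\Gamma(\mathcal P)$ be the infimum of the costs at which $P_{\rm e}(\mathcal P)\to0$ is achievable. For $2\le t\le d$, write $\Gamma_t=\Gamma(\mathcal P_{t-1})$. Theorem 2 gives $\Gamma_t\le\gamma_t$.

**Theorem 3.** (Unconstrained leakage) *Let $\mathcal P$ have at least two cells, and let $t$ be the smallest label outside the cell containing label $1$.*

*(i) We have $\Gamma(\mathcal P)=\Gamma_u$ for every $u\ge2$ with $\pi_u=\pi_t$. In particular, $\Gamma(\mathcal P)=\Gamma_t$.*

*(ii) If $t\ge3$ and*
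$$\pi_t\log\frac1{\pi_t}\le\Big(1-\frac{(t-2)\pi_t}{s_{t-1}}\Big)\min_{2\le u<t}\pi_u\log\frac{s_u}{\pi_u}, \tag{3}$$
*then $\Gamma_t=\gamma_t$, and $P_{\rm e}(\mathcal P)\to1$ at any smaller cost.*

*(iii) If $\gamma_u=\gamma_t$ for some $u\ge2$ with $\pi_u>\pi_t$, then $\Gamma_t<\gamma_t$.*

**Corollary 1.** (When less is cheaper) *We have $\Gamma(\mathcal P)<\gamma^*$ if and only if all labels $v$ with $\pi_v\ge\pi_2$ lie in a single cell of $\mathcal P$.*

Indeed, this condition says that $\pi_t<\pi_2$. If it fails, then part (i) gives $\Gamma(\mathcal P)=\Gamma_2=\gamma^*$. If it holds, then either $\gamma_t<\gamma_2$, or part (iii) applies with $u=2$.

**Example 1: Three labels.** Let $\pi=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$ with $\epsilon\le\frac13$, and suppose that we seek the items with label 3. Let $\epsilon_0\approx0.227$ solve $H_2(\epsilon)=(1-\epsilon)\log2$. Condition (3) reduces to $\epsilon\le\frac18$, and we obtain Table 2.

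| Range of $\epsilon$ | Selective disclosure | Bernoulli testing | Best design, leakage allowed |
|---|---|---|---|
| $(0,\frac18]$ | $2H_2(\epsilon)$ | $2H_2(\epsilon)$ | $2H_2(\epsilon)$ |
| $(\frac18,\epsilon_0]$ | $2H_2(\epsilon)$ | $2H_2(\epsilon)$ | at most $2H_2(\epsilon)$ |
| $(\epsilon_0,\frac13)$ | impossible | $H(\pi)$ | strictly below $H(\pi)$ |
| $\frac13$ | impossible | $\log3$ | $\log3$ |

*Table 2: The cost of finding the items with label 3.*

At $\epsilon=\frac18$, the optimal cost is about $0.754$. Applying the genie and counting argument of [3] to this task gives only $2h(\frac7{16},\frac18)\approx0.596$.

**Example 2: Highly non-uniform proportions.** Take $d=10$ and $\pi=(0.49,0.49,0.0025,\dots,0.0025)$, as in [3, Fig. 1]. Then $\gamma_2\approx1.359$ and $\gamma_3=\dots=\gamma_{10}\approx0.0349$. All eight rare labels can be recovered at about $1/39$ of the cost of full recovery, with vanishing leakage. Since (3) holds for $t=3$, no design finds even one of these labels at a lower cost.

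## 3 Proofs

We prove Theorems 1 and 2 in this section, deferring two lemmas and the details of Theorem 3 to the supplementary material. Two standard facts are used repeatedly, also in conditional form. If $U_1,\dots,U_N$ are independent, then
$$\sum_jI(U_j;Z)\le I(U;Z)\le\sum_jI(U_j;Z|U_{-j}). \tag{4}$$
Moreover, for any pair $(U,Z)$ and any distribution $R$,
$$I(U;Z)\le\sum_u\mathbb P[U=u]\,D(P_{Z|U=u}\|R). \tag{5}$$
The envelope enters through the following lemma, proved in Appendix A.

**Lemma 1.** *(a) Let $\nu_1\ge\dots\ge\nu_d>0$. Among partitions of rank $k-1$, $\mathcal P_k$ maximizes $F_\nu$. It does so uniquely if $k\in\{1,d\}$ or $\nu_k>\nu_{k+1}$.*

*(b) If $2\le k<d$ and $F_k=\bar F_k$, then $\pi_k>\pi_{k+1}$.*

*(c) Let $c\ge0$. A partition of rank $k-1$ maximizes $F_\pi(\mathcal Q)-c\operatorname{rk}\mathcal Q$ over all $\mathcal Q$ if and only if it equals $\mathcal P_k$, $F_k=\bar F_k$, and $\gamma_{k+1}\le2c\le\gamma_k$. If $\gamma_{k+1}<2c<\gamma_k$, then $\mathcal P_k$ is the unique maximizer.*

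### 3.1 Proof of the converse part of Theorem 1

Write $\sigma=\mathcal P(\beta)$ and $L=L(\mathcal P)$. Suppose that $L\to0$ but $P_{\rm e}(\mathcal P)\not\to1$. We must show that $\mathcal P=\mathcal P_k$, that $F_k=\bar F_k$, and that the cost is at least $\gamma_{k+1}$.

**Step 1: Passing to conditional entropy.** Along a subsequence, the success probability is at least some constant $2\delta>0$. The conditional success probability given $\mathbf X$ is then at least $\delta$ with probability at least $\delta$. By Markov's inequality, the conditional leakage exceeds $2L/\delta$ with probability at most $\delta/2$. We may therefore take $\mathbf X$ and the decoder to be deterministic, with $L\to0$ and success probability at least $\delta$.

Let $\mathcal A\subseteq[d]^p$ be the set of label vectors on which the decoder succeeds, and let $\beta'$ be a point of $\mathcal A$ nearest to $\beta$ in Hamming distance. Since $\mathbb P[\beta\in\mathcal A]\ge\delta$, the bounded differences inequality [13] shows that this distance is at most $p^{2/3}$ with probability $1-o(1)$. The set $E=\{(j,\beta_j,\beta_j'):\beta_j\ne\beta_j'\}$ takes at most $(d^2+1)^p$ values in all, and $e^{o(p)}$ values on this event, so $H(E)=o(p)$.

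From $(\mathbf Y,E)$ we can compute the outcomes for $\beta'$, decode $\mathcal P(\beta')$, and correct the result to $\sigma$. Hence
$$H(\sigma|\mathbf Y)=o(p). \tag{6}$$

**Step 2: Bounds that hold for every design.** Define
$$\Phi(\mathcal Q)=H(\mathbf Y|\mathcal Q(\beta)),\qquad M=\max_tH(\mathbf Y_t).$$
An integer-valued random variable with variance at most $p$ has entropy at most $\frac12\log p+O(1)$ [14]. Also, given $\mathcal Q(\beta)$, one column of $\mathbf Y$ in each cell is determined by the others. Therefore
$$M\le n\big(\tfrac12\log p+O(1)\big),\qquad\Phi(\mathcal Q)\le M\operatorname{rk}\mathcal Q. \tag{7}$$
Since $\mathbf Y$ is a function of $\beta$, we have $H(\beta|\mathbf Y,\mathcal Q(\beta))=pF_\pi(\mathcal Q)-\Phi(\mathcal Q)$. This is at most $H(\beta|\mathbf Y)=H(\beta|\mathbf Y,\sigma)+H(\sigma|\mathbf Y)$, so for every $\mathcal Q$,
$$pF_\pi(\mathcal Q)-\Phi(\mathcal Q)\le pF_\pi(\mathcal P)-\Phi(\mathcal P)+H(\sigma|\mathbf Y). \tag{8}$$

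**Step 3: A reverse inequality under small leakage.** The main step is to show that small leakage forces near-equality in the second bound of (7) for $\mathcal Q=\mathcal P$. This replaces the counting bound $\frac n2\log p$ by a quantity that does not involve $n$.

**Lemma 2.** *For every deterministic design and every partition $\mathcal P$ of rank $r\ge1$,*
$$M\le\frac{\Phi(\mathcal P)}r+\frac{pL(\mathcal P)}{\pi_d}.$$

*Proof.* Let $\Lambda_{j,u}$ be the law of $(\sigma_{-j},\mathbf Y)$ given $\beta_j=u$. For a cell $C$, let $\Lambda_{j,C}$ be its law given $\beta_j\in C$. Since $\sigma_{-j}$ is independent of $\beta_j$,
$$L_j:=I(\beta_j;\mathbf Y|\sigma)=\sum_{C\in\mathcal P}\sum_{u\in C}\pi_uD(\Lambda_{j,u}\|\Lambda_{j,C}). \tag{9}$$
In particular, each divergence in this sum is at most $L_j/\pi_d$.

Choose a spanning tree on each cell. This gives $r$ edges $(u_i,v_i)$, and the vectors $w_i=e_{u_i}-e_{v_i}$ are linearly independent. Fix any $t\in[d]$, let $B=(B_{ij})_{i\le r,\,j\le p}$ be i.i.d. $\mathrm{Bernoulli}(\pi_t)$ and independent of $\beta$, and put
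$$\mathbf W=\sum_{i=1}^r\Big(\sum_{j=1}^pB_{ij}x_j\Big)w_i^T.$$
The inner sums are independent copies of $\mathbf Y_t$, and they can be read off from $\mathbf W$. Thus $H(\mathbf W)=rH(\mathbf Y_t)$. Using the independence of $\mathbf W$ and $\beta$, and then (4), we obtain
$$rH(\mathbf Y_t)\le H(\mathbf Y+\mathbf W|\sigma)=\Phi(\mathcal P)+I(B;\mathbf Y+\mathbf W|\sigma)\le\Phi(\mathcal P)+\sum_{i,j}I\big(B_{ij};\mathbf Y+B_{ij}x_jw_i^T\,\big|\,\sigma\big).$$
The last step is a form of the Kaimanovich–Vershik inequality for entropies of sums [15].

Consider the $(i,j)$ term. Also conditioning on $\beta_j$ cannot decrease it, since $B_{ij}$ is independent of $\beta$. After doing so, we may replace the contribution $x_je_{\beta_j}^T$ of item $j$ by $x_je_{v_i}^T$. The resulting matrix, together with $\sigma_{-j}$, has law $\Lambda_{j,v_i}$ if $B_{ij}=0$ and law $\Lambda_{j,u_i}$ if $B_{ij}=1$, whatever the value of $\beta_j$.

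The labels $u_i$ and $v_i$ lie in one cell $C$. Applying (5) with $R=\Lambda_{j,C}$ bounds the term by $L_j/\pi_d$. Summing over $(i,j)$ and dividing by $r$ proves the lemma. ∎

**Step 4: Identifying the partition.** Let $c=\Phi(\mathcal P)/(p\operatorname{rk}\mathcal P)$, which lies in $[0,\log d]$. By (7) and Lemma 2, we have $\Phi(\mathcal Q)\le p(c+L/\pi_d)\operatorname{rk}\mathcal Q$. Substituting into (8) gives, for every $\mathcal Q$,
$$F_\pi(\mathcal Q)-c\operatorname{rk}\mathcal Q\le F_\pi(\mathcal P)-c\operatorname{rk}\mathcal P+\frac{H(\sigma|\mathbf Y)}p+\frac{dL}{\pi_d}.$$
The last two terms tend to zero. Passing to a further subsequence on which $c\to c_0$, we find that $\mathcal P$ maximizes $F_\pi(\mathcal Q)-c_0\operatorname{rk}\mathcal Q$.

Lemma 1(c) now gives $\mathcal P=\mathcal P_k$, $F_k=\bar F_k$ and $2c_0\ge\gamma_{k+1}$. Finally, (7) gives $cp\le M\le(\frac12+o(1))n\log p$, so the cost is at least $2c_0$. ∎

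### 3.2 Proof of Theorem 2 and the achievability part of Theorem 1

**Step 1: A lemma on random queries.** We use two kinds of random test, and analyze them together. Fix $m\ge2$. Let $\xi_1,\dots,\xi_N$, with $N\le p$, be independent, where $\xi_j=(\xi_j(1),\dots,\xi_j(m))$ is a list of vectors in $\mathbb Z^d$ with $\xi_j(1)=0$. Their laws are taken from a fixed finite family of finitely supported laws.

A *query* draws i.i.d. indices $I_1,\dots,I_N$ from a fixed law with full support on $[m]$, independently of everything else. It returns the indices together with $\sum_j\xi_j(I_j)$. For fixed $c>0$, let $\mathbf T_c$ consist of $\lfloor2cp/\log p\rfloor$ independent queries. The next lemma, proved in Appendix B, is a less precise but more flexible form of the first moment argument of [2].

**Lemma 3.** *(a) With $V$ ranging over the linear subspaces of $\mathbb R^d$, and uniformly over $N$ and the choice of laws from the family,*
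$$H(\xi|\mathbf T_c)\le\max_V\Big\{\sum_jH(\xi_j|\xi_j\bmod V)-cp\dim V\Big\}+o(p).$$
*(b) If $H(\xi|U)=o(p)$ for some side information $U$, then for every $c>0$, $\xi$ can be recovered from $(U,\mathbf T_c)$ with vanishing error probability.*

Combining the two parts, we see that if $H(\xi)\le cp+o(p)$, then any cost above $2c$ suffices to recover $\xi$.

Bernoulli tests are the case $m=2$ and $\xi_j=(0,e_{\beta_j})$. A subspace $V$ defines a partition $\mathcal Q_V$, in which $u$ and $v$ share a cell when $e_u-e_v\in V$. Knowing $e_{\beta_j}\bmod V$ is the same as knowing $\mathcal Q_V(\beta_j)$, and $\operatorname{rk}\mathcal Q_V\le\dim V$. For independent labels, Lemma 3(a) therefore gives
$$H(\beta|\mathbf T_c)\le\max_{\mathcal Q}\big\{H(\beta|\mathcal Q(\beta))-cp\operatorname{rk}\mathcal Q\big\}+o(p). \tag{10}$$

**Step 2: Bernoulli tests disclose a unique maximizer.** For later use, we allow two classes of items.

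**Lemma 4.** *Fix non-negative vectors $\nu,\nu'\in\mathbb R^d$. Consider at most $p$ items with independent labels. Of these, $|\nu|p+o(p)$ have law $\nu/|\nu|$, and the other $|\nu'|p+o(p)$ have law $\nu'/|\nu'|$, the second class being empty if $\nu'=0$. Let $\Psi=F_\nu+F_{\nu'}$ and $c>0$, and suppose that $\mathcal P$ is the unique maximizer of $\Psi(\mathcal Q)-c\operatorname{rk}\mathcal Q$.*

*Then $\lfloor2cp/\log p\rfloor$ Bernoulli tests recover $\sigma=\mathcal P(\beta)$ with vanishing error probability. Moreover, for any function $Z$ of $\beta$ with $H(Z)=o(p)$,*
$$\sum_jI(\beta_j;\mathbf Y,Z|\mathbf X,\sigma)=o(p).$$

*Proof.* For recovery, choose $c'\in(0,c)$ for which $\mathcal P$ is still the maximizer. Add up the counts within each cell, and apply (10) to the first $\lfloor2c'p/\log p\rfloor$ tests, treating the cells as labels. The conditional entropy of $\sigma$ given these tests is at most
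$$p\max_{\mathcal Q\text{ coarser than }\mathcal P}\big\{\Psi(\mathcal Q)-\Psi(\mathcal P)-c'(\operatorname{rk}\mathcal Q-\operatorname{rk}\mathcal P)\big\}+o(p)=o(p).$$
The remaining tests recover $\sigma$ by Lemma 3(b).

For the leakage, let $J$ be any set of at most $\delta p$ items. Conditioned on $(\sigma,\beta_J)$, the labels are independent with laws from a finite family, so (10) applies. Only refinements of $\mathcal P$ need to be considered in the maximum. Indeed, replacing $\mathcal Q$ by its common refinement with $\mathcal P$ preserves the entropy term and does not increase the rank.

As a function of $\sigma$, each entropy term is a sum of independent bounded variables. We may thus exchange the maximum with the average over $\sigma$ at a price of $O(\sqrt p)$, which gives
$$H(\beta|\mathbf X,\mathbf Y,\sigma,\beta_J)\le\max_{\mathcal Q\text{ finer than }\mathcal P}\big\{H(\beta|\mathcal Q(\beta),\beta_J)-cp\operatorname{rk}\mathcal Q\big\}+o(p).$$
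Here $H(\beta|\mathcal Q(\beta),\beta_J)$ differs from $p\Psi(\mathcal Q)$ by at most $\delta p\log d+o(p)$. For a small enough constant $\delta$, the maximum is therefore attained at $\mathcal Q=\mathcal P$. Subtracting both sides from $H(\beta|\sigma,\beta_J)$, we find that
$$H(\mathbf Y|\mathbf X,\sigma,\beta_J)\ge cp\operatorname{rk}\mathcal P-o(p).$$
On the other hand, the argument for (7) gives $H(\mathbf Y,Z|\mathbf X,\sigma)\le cp\operatorname{rk}\mathcal P+o(p)$. Hence $I(\beta_J;\mathbf Y,Z|\mathbf X,\sigma)=o(p)$. The proof is completed by applying the first inequality in (4) and covering the items by $O(1/\delta)$ such sets. ∎

Theorem 2 follows from Lemma 1(c) and Lemma 4, with $\nu=\pi$ and $\nu'=0$. This is not enough for Theorem 1(i), since we may have $F_k=\bar F_k$ with $\gamma_k=\gamma_{k+1}$. The next two steps handle every $k$ with $F_k=\bar F_k$.

**Step 3: Stratified tests.** Divide some of the items into groups of size $m$, and call the first item of each group its *leader*. The *pattern* of a group with labels $(b_1,\dots,b_m)$ is the list $(e_{b_i}-e_{b_1})_{i\le m}$.

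If the labels in a group are not all equal, then the pattern determines them, because any non-zero entry identifies $b_1$. Otherwise the pattern is zero, and we call the group *pure*. Given all the patterns, the labels of the pure groups are i.i.d. with law proportional to
$$\mu=(\pi_1^m,\dots,\pi_d^m).$$
Revealing the patterns therefore leaves a smaller problem in which rare labels have become much rarer. For $m=2$, this is the split into unequal and equal pairs used in von Neumann's extractor [16].

A *stratified test* contains one uniformly random item from each group. We also perform one test consisting of all the leaders, and denote its outcome by $Z$, so that $H(Z)=O(\log p)$. Subtracting $Z$ from the outcome of a stratified test gives a query of the patterns in the sense of Step 1.

We will need two elementary bounds, valid for non-increasing $\nu$ with $|\nu|\le1$:
$$\nu_2\log2\le h(\nu)\le\sum_{i\ge2}\nu_i\Big(1+\log\frac1{\nu_i}\Big). \tag{11}$$
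The first keeps only the second term of $h(\nu)$, and the second uses $\nu_1\log(|\nu|/\nu_1)\le|\nu|-\nu_1$.

**Step 4: Breaking ties.** Let $F_k=\bar F_k$ with $2\le k<d$. Then $\pi_k>\pi_{k+1}$ by Lemma 1(b). Set $c_1=\frac12\pi_k^m$, and consider the increments
$$F_\mu(\mathcal P_l)-F_\mu(\mathcal P_{l-1})=h(\mu_1+\dots+\mu_{l-1},\mu_l).$$
By (11), they exceed $c_1$ for $l\le k$, and they are $O(m\pi_{k+1}^m)$ for $l>k$. Fix $m$ so large that the latter are below $c_1$. By Lemma 1(a), $\mathcal P_k$ is then the unique maximizer of $F_\mu(\mathcal Q)-c_1\operatorname{rk}\mathcal Q$.

By Lemma 1(c), $\mathcal P_k$ also maximizes $F_\pi(\mathcal Q)-\frac12\gamma_{k+1}\operatorname{rk}\mathcal Q$. Consequently, for each $\alpha\in(0,1)$, it satisfies the hypothesis of Lemma 4 with
$$\nu=(1-\alpha)\pi,\qquad\nu'=\frac\alpha m\mu,\qquad c=(1-\alpha)\frac{\gamma_{k+1}}2+\frac\alpha mc_1.$$

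Form $\lfloor\alpha p/m\rfloor$ groups, and use the following non-adaptive design.

- Perform the leader test, and stratified tests of cost $4\alpha\log d$. By Lemma 3, these recover the patterns $\xi$ with vanishing error probability.
- Perform Bernoulli tests of cost $2c$ on the ungrouped items together with the leaders.

Given $\xi$, the contributions of the leaders of impure groups are known and can be subtracted. With probability $1-o(1)$, the number of pure groups is within $p^{2/3}$ of $|\nu'|p$. We are then in the setting of Lemma 4, and so $P_{\rm e}(\mathcal P_k)\to0$.

Let $\mathbf Y'$ denote the Bernoulli outcomes. All other outcomes are functions of $(\mathbf X,\xi,Z)$. For an ungrouped item $j$, the label $\beta_j$ is independent of $\xi$ given $\sigma$, and hence
$$I(\beta_j;\mathbf Y|\mathbf X,\sigma)\le I(\beta_j;\mathbf Y',Z|\mathbf X,\sigma,\xi).$$
These terms sum to $o(p)$ by Lemma 4. Each grouped item leaks at most $\log d$, so $L(\mathcal P_k)\le\alpha\log d+o(1)$. The cost is $\gamma_{k+1}+O(\alpha)$. Letting $\alpha\to0$ sufficiently slowly with $p$ completes the proof. ∎

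### 3.3 Overview of the proof of Theorem 3

Part (i) rests on the fact that the same pools are used for every label. A genie that reveals some of the items with a common label makes that label behave exactly like a rarer one.

For part (ii), we weigh the benefit of leakage against its price. Information about the common labels does help in locating the rare ones, but it also takes up room in the outcomes. Both effects are bounded linearly in $L$, and (3) ensures that the price is at least the benefit.

For part (iii), we place all items in groups and leave the pure groups with common labels unresolved. For large $m$, this saves more than it costs to find the pure groups with rare labels. The full proof is in Appendix C.

## 4 Conclusion

We have determined which functions of the labels can be selectively disclosed by non-adaptive pooled tests, and how many tests each requires. Both answers are read from a single concave envelope, whose first slope is the known threshold for full recovery and whose slopes locate all the transitions of Bernoulli testing.

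When leakage is allowed, we have found $\Gamma_t$ exactly only in the cases covered by Theorem 3(i)–(ii). Part (iii) shows that the envelope cannot be the general answer there, and the remaining values are open. It would also be interesting to know whether adaptive tests can selectively disclose any further partitions.

---

# Supplementary Material

## A Proof of Lemma 1

(a) For $k\in\{1,d\}$, there is only one partition of rank $k-1$. In general, the grouping property of entropy shows that $F_\nu(\mathcal Q)$ equals $h(\nu)$ minus the value of $h$ on the vector of cell masses.

For $i\le d-k$, the $i$ lightest cells of $\mathcal Q$ contain at least $i$ labels. Their total mass is thus at least $\nu_d+\dots+\nu_{d-i+1}$, with equality for $\mathcal P_k$. This says that the cell masses of $\mathcal P_k$ majorize those of $\mathcal Q$.

Since entropy is strictly Schur-concave, $F_\nu(\mathcal Q)\le F_\nu(\mathcal P_k)$, with equality only if the cell masses agree up to order. In that case, the $d-k$ lightest cells have total mass $\nu_{k+1}+\dots+\nu_d$. If $\nu_k>\nu_{k+1}$, they must be the singletons $\{k+1\},\dots,\{d\}$.

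(b) We have $F_l-F_{l-1}=h(s_{l-1},\pi_l)$, and $h(a,b)$ is strictly increasing in $a$. If $\pi_k=\pi_{k+1}$, it follows that $F_k<\frac12(F_{k-1}+F_{k+1})\le\bar F_k$.

(c) An index $k$ maximizes $F_k-c(k-1)$ exactly when the line of slope $c$ through $(k,F_k)$ lies on or above all the points $(l,F_l)$. This is equivalent to $F_k=\bar F_k$ and $\gamma_{k+1}\le2c\le\gamma_k$. If $\gamma_{k+1}<2c<\gamma_k$, then $k$ is a corner or an endpoint of the envelope, so $F_k=\bar F_k$, and no other index qualifies. Parts (a) and (b) transfer these statements from indices to partitions. ∎

## B Proof of Lemma 3

**Step 1: Collision probabilities.** Let $n=\lfloor2cp/\log p\rfloor$ and $\ell=p/\log^3p$. For possible values $z,z'$ of $\xi$, let $\rho(z,z')$ be the probability that a single query gives the same answer on both.

Call a non-zero vector $w$ *frequent* if there are at least $\ell$ values of $j$ such that $z_j(i)-z_j'(i)=w$ for some $i$. Let $V(z,z')$ be the span of the frequent vectors. Only finitely many vectors, and hence finitely many subspaces, can arise. In particular, $z_j\equiv z_j'\bmod V(z,z')$ for all but $O(\ell)$ values of $j$. We claim that
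$$\rho(z,z')^n\le\exp\big(-cp\dim V(z,z')+o(p)\big). \tag{12}$$

Take a basis $w_1,\dots,w_r$ of $V(z,z')$ consisting of frequent vectors. We can choose disjoint sets $J_1,\dots,J_r$ of size $\lfloor\ell/d\rfloor$, and indices $i_j\neq1$, such that $z_j(i_j)-z_j'(i_j)=w_a$ for all $j\in J_a$. Condition on the indices $I_j$, except that for $j\in\bigcup_aJ_a$ we do not distinguish between the values $1$ and $i_j$. With probability $1-e^{-\Omega(\ell)}$, each $J_a$ contains $\Omega(\ell)$ indices that remain undetermined.

The difference between the two answers is then a constant plus $\sum_aB_aw_a$, where the $B_a$ are independent. Each $B_a$ is a sum of $\Omega(\ell)$ independent Bernoulli variables with parameters bounded away from 0 and 1, so it takes any given value with probability $O(\ell^{-1/2})$. By linear independence, at most one value of $(B_1,\dots,B_r)$ gives a collision. Hence $\rho(z,z')=O(\ell^{-r/2})$, which proves (12).

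**Step 2: Proof of (a).** Write $P(z)=\mathbb P[\xi=z]$ and $P_V(z)=\prod_j\mathbb P[\xi_j\equiv z_j\bmod V]$. The posterior probability of $\xi$ is $P(\xi)$ divided by the total probability of the values giving the same answers. Applying Jensen's inequality to the average over the indices gives
$$H(\xi|\mathbf T_c)\le\mathbb E\log\frac{\sum_{z'}P(z')\rho(\xi,z')^n}{P(\xi)}.$$
For fixed $z$ and $V$, the values $z'$ with $V(z,z')=V$ have total probability at most $e^{o(p)}P_V(z)$. This is because there are $e^{o(p)}$ choices of the $O(\ell)$ exceptional coordinates, and each factor of $P_V(z)$ is bounded away from zero. Combining this with (12), we obtain
$$H(\xi|\mathbf T_c)\le\mathbb E\max_V\Big\{\log\frac{P_V(\xi)}{P(\xi)}-cp\dim V\Big\}+o(p),$$
where $V$ ranges over a fixed finite set. Each logarithm is a sum of independent bounded terms, with mean $\sum_jH(\xi_j|\xi_j\bmod V)$ and variance $O(p)$. Exchanging the expectation and the maximum therefore costs $O(\sqrt p)$.

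**Step 3: Proof of (b).** List the values $z$ with $\mathbb P[\xi=z|U]\ge e^{-cp/2}$. There are at most $e^{cp/2}$ of them, and by Markov's inequality they include $\xi$ with probability $1-o(1)$. The decoder outputs any listed value that is consistent with the queries.

By (12), the probability that some listed $z$ with $V(\xi,z)\ne\{0\}$ is consistent is at most $e^{-cp/2+o(p)}$.

There are at most $e^{O(\ell\log p)}=e^{o(n)}$ values $z\ne\xi$ with $V(\xi,z)=\{0\}$. For such a value, pick $(j,i)$ with $z_j(i)\ne\xi_j(i)$. Given the other indices, at most one of $I_j=1$ and $I_j=i$ produces a collision. Hence $\rho(\xi,z)$ is bounded away from 1, and a union bound finishes the proof. ∎

## C Proof of Theorem 3

### C.1 Revealing one label reveals all rarer labels

We first show that for deterministic designs,
$$H(\mathcal P(\beta)|\mathbf Y)=o(p)\quad\Longrightarrow\quad H(\mathcal P_{u-1}(\beta)|\mathbf Y)=o(p)\ \text{ for all }u\ge2\text{ with }\pi_u\le\pi_t. \tag{13}$$

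For $G\subseteq[d]$, let $S_G=\{j:\beta_j\in G\}$. For disjoint $G$ and $G'$, let $\Delta(G,G')$ be the conditional entropy of $S_G$ given $\mathbf Y$, when a genie also reveals every item whose label lies outside $G\cup G'$, together with that label. Note that $\Delta(G,G')=\Delta(G',G)$.

Suppose that $K$ and $K'$ are disjoint, and that an injection $f$ maps $K$ into $G$ and $K'$ into $G'$, with $\pi_{f(v)}\ge\pi_v$ for all $v$. Then
$$\Delta(K,K')\le\Delta(G,G'). \tag{14}$$
To see this, strengthen the genie in the problem for $(G,G')$. It now reveals every item whose label is outside the range of $f$, and it reveals each item with label $f(v)$ independently with probability $1-\pi_v/\pi_{f(v)}$. This cannot increase the conditional entropy. Each item is now unrevealed with label $f(v)$ with probability $\pi_v$, independently of the others. After subtracting the revealed items and renaming the labels, we have exactly the problem for $(K,K')$.

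Let $C$ be the cell containing label 1, so that $\Delta(C,C^c)=H(S_C|\mathbf Y)=o(p)$. Take any $v\ge2$ with $\pi_v\le\pi_t$. Given $S_C$, the labels inside and outside $S_C$ are independent, and they affect different columns of $\mathbf Y$. This gives the equalities in the following two cases.

- If $v\in C$, then $H(S_{\{v\}}|\mathbf Y,S_C)=\Delta(\{v\},C\setminus\{v\})\le\Delta(C^c,C)$. Here we use (14) with $f(v)=t$ and $f$ equal to the identity elsewhere.
- If $v\notin C$, then $H(S_{\{v\}}|\mathbf Y,S_C)=\Delta(\{v\},C^c\setminus\{v\})\le\Delta(C,C^c)$. Here we take $f(v)=1$ instead.

In both cases $H(S_{\{v\}}|\mathbf Y)\le2H(S_C|\mathbf Y)=o(p)$. Summing over $v\ge u$ proves (13).

Now suppose that $P_{\rm e}(\mathcal P)\to0$. We may take the designs to be deterministic, and Fano's inequality gives the premise of (13). By Lemma 3(b), additional Bernoulli tests of arbitrarily small cost recover $\mathcal P_{u-1}(\beta)$. Thus $\Gamma_u\le\Gamma(\mathcal P)$ whenever $u\ge2$ and $\pi_u\le\pi_t$.

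Since $\mathcal P_{t-1}$ refines $\mathcal P$, we also have $\Gamma(\mathcal P)\le\Gamma_t$, and so $\Gamma(\mathcal P)=\Gamma_t$. If $\pi_u=\pi_t$, then applying the first inequality to both $\mathcal P_{t-1}$ and $\mathcal P_{u-1}$ gives $\Gamma_u=\Gamma_t$. This proves part (i). ∎

### C.2 The converse for rare labels

We begin with a comparison inequality. Fix a deterministic design. For $a,b>0$ with $a+b\le1$, let $(A_j,B_j)_{j\le p}$ be i.i.d. pairs equal to $(1,0)$, $(1,1)$ and $(0,0)$ with probabilities $a$, $b$ and $1-a-b$ respectively. Define
$$\phi(a,b)=H\Big(\sum_jB_jx_j\,\Big|\,A_1,\dots,A_p\Big).$$

**Lemma 5.** *If $\frac ba\le\frac{b'}{a'}$ and $b\log(1+\frac ab)\le b'\log(1+\frac{a'}{b'})$, then $\phi(a,b)\le\phi(a',b')$.*

*Proof.* We change the parameters from $(a,b)$ to $(a',b')$ one item at a time. When treating item $j$, condition on $A_{-j}$. Let $P$ be the law of the sum over the other items, and let $Q$ be its translate by $x_j$. Since $H(P)=H(Q)$, the conditional entropy when item $j$ has parameters $(a,b)$ is
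$$(1-a-b)H(P)+(a+b)H\Big(\frac{aP+bQ}{a+b}\Big)=H(P)+\sum_yP(y)\,g_{a,b}\Big(\frac{Q(y)}{P(y)}\Big),$$
where
$$g_{a,b}(r)=br\log r-(a+br)\log\frac{a+br}{a+b}.$$
A term with $P(y)=0$ is read as $Q(y)\lim_{r\to\infty}g_{a,b}(r)/r$. It thus suffices to show that $\psi=g_{a',b'}-g_{a,b}$ is non-negative. Direct calculation gives
$$g_{a,b}(1)=g_{a,b}'(1)=0,\qquad g_{a,b}'(\infty)=b\log\Big(1+\frac ab\Big),\qquad g_{a,b}''(r)=\frac b{r(1+rb/a)}.$$
By the first hypothesis, $g''_{a',b'}/g''_{a,b}$ is non-increasing, so once $\psi''$ becomes negative it remains negative. By the second, $\psi'(\infty)\ge0=\psi'(1)$. It follows that $\psi''\ge0$ on $(0,1]$. On $[1,\infty)$, the function $\psi'$ is unimodal and non-negative at both ends, and hence is non-negative throughout. Since $\psi(1)=\psi'(1)=0$, we conclude that $\psi\ge0$. ∎

We now prove part (ii). Put $k=t-1\ge2$, $\sigma=\mathcal P_k(\beta)$ and $L=L(\mathcal P_k)$. We do not assume that $L$ is small. Suppose that $P_{\rm e}(\mathcal P)\not\to1$. By the argument for (6), followed by (13), there is a subsequence of deterministic designs on which $H(\sigma|\mathbf Y)=o(p)$. We use the notation of Section 3.1 for the partition $\mathcal P_k$.

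**Step 1: The benefit of leakage.** We claim that for every $l>k$,
$$\Phi(\mathcal P_l)-\Phi(\mathcal P_k)\le\sum_{v=k+1}^l\Big(H(\mathbf Y_v)+\frac{\pi_v}{s_k}pL\Big). \tag{15}$$
Let $\tau=\mathcal P_l(\beta)$. For $u\le k$, let $\mathbf Y^{[u]}$ be the outcomes obtained after changing every label in $\{k+1,\dots,l\}$ to $u$. Since $\mathbf Y$ is determined by $\mathbf Y^{[u]}$ and $\mathbf Y_{k+1},\dots,\mathbf Y_l$,
$$\Phi(\mathcal P_l)\le H(\mathbf Y^{[u]}|\tau)+\sum_{v=k+1}^lH(\mathbf Y_v).$$
Both $\tau$ and $\mathbf Y-\mathbf Y^{[u]}$ are functions of $\sigma$. Using (4), we therefore have
$$H(\mathbf Y^{[u]}|\tau)-\Phi(\mathcal P_k)=I(\sigma;\mathbf Y^{[u]}|\tau)\le\sum_jI\big(\sigma_j;\sigma_{-j},\mathbf Y^{[u]}\,\big|\,\tau_j\big).$$
In the $j$-th term, only the event $\beta_j\le l$ contributes. We may use $\sigma_{-j}$ to undo the relabeling of all items other than $j$. The observation then has law $\Lambda_{j,[k]}$ when $\beta_j\le k$, and law $\Lambda_{j,u}$ when $k<\beta_j\le l$.

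By (5) with $R=\Lambda_{j,[k]}$, the term is at most $(s_l-s_k)D(\Lambda_{j,u}\|\Lambda_{j,[k]})$. Averaging over $u\le k$ with weights $\pi_u/s_k$ and using (9) turns this into $(s_l-s_k)L_j/s_k$, which proves (15).

**Step 2: The price of leakage.** We claim that for every $v>k$,
$$H(\mathbf Y_v)+\frac{\pi_t}{s_k}pL\le\frac{\Phi(\mathcal P_k)}{k-1}. \tag{16}$$
Let $\kappa=1-(k-1)\pi_t/s_k\in(0,1)$, and let $J$ be a random set containing each item independently with probability $1-\kappa$. By (4),
$$\Phi(\mathcal P_k)-H(\mathbf Y|\sigma,J,\beta_J)=I(\beta_J;\mathbf Y|\sigma,J)\ge(1-\kappa)pL.$$
Next, apply the chain rule to $\mathbf Y_k,\mathbf Y_{k-1},\dots,\mathbf Y_2$ in this order. For $u\le k$, the vector $\mathcal P_u(\beta)$ determines $\sigma$ and $\mathbf Y_{u+1},\dots,\mathbf Y_k$, so
$$H(\mathbf Y|\sigma,J,\beta_J)\ge\sum_{u=2}^kH(\mathbf Y_u|\mathcal P_u(\beta),J,\beta_J)=\sum_{u=2}^k\phi(\kappa s_{u-1},\kappa\pi_u).$$

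We compare each summand with $H(\mathbf Y_v)=\phi(1-\pi_v,\pi_v)$ using Lemma 5. Its first hypothesis holds because $\pi_v\le\pi_u$ and $s_{u-1}\le1-\pi_v$. For the second, we have $\pi_v\le\pi_t\le\frac13<\frac1e$, so (3) gives
$$\pi_v\log\frac1{\pi_v}\le\pi_t\log\frac1{\pi_t}\le\kappa\pi_u\log\frac{s_u}{\pi_u}.$$
Hence $\Phi(\mathcal P_k)\ge(k-1)H(\mathbf Y_v)+(1-\kappa)pL$, which is (16).

**Step 3: Combining the bounds.** By (16), (7) and $\pi_v\le\pi_t$, each summand in (15) is at most $M$. Applying (8) to $\mathcal P_l$ and $\mathcal P_k$, we obtain
$$p(F_l-F_k)\le\Phi(\mathcal P_l)-\Phi(\mathcal P_k)+o(p)\le(l-k)M+o(p).$$
Let $l$ be the first index after $k$ with $F_l=\bar F_l$. The envelope is linear between $k$ and $l$, so $F_l-F_k\ge\bar F_l-\bar F_k=(l-k)\gamma_t/2$. Thus $M\ge p\gamma_t/2-o(p)$, and by (7) the cost is at least $\gamma_t$. The matching upper bound is given by Theorem 2. ∎

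### C.3 Improving on Bernoulli testing

**Step 1: Reduction to the first slope.** Let $a+1\ge2$ be the smallest index with $\gamma_{a+1}=\gamma_t$. Then $F_a=\bar F_a$, and the hypothesis of part (iii) gives $\pi_{a+1}>\pi_t$.

The decoder may merge the labels $1,\dots,a$ by adding their counts. This gives a pooled data problem with proportions $(s_a,\pi_{a+1},\dots,\pi_d)$, whose threshold for full recovery is
$$\max_{l>a}\frac{2(F_l-F_a)}{l-a}=\gamma_{a+1}=\gamma_t.$$
In the merged problem, label $t$ is strictly rarer than the second label. It therefore suffices to prove that $\pi_t<\pi_2$ implies $\Gamma_t<\gamma^*$.

Assume that $\pi_t<\pi_2$. Let $c=\gamma^*/2$, and let $\theta$ be the largest entry of $\pi$ that is strictly below $\pi_2$. Divide the items into groups of size $m$, testing the fewer than $m$ leftover items individually. The implied constants below depend only on $\pi$.

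**Step 2: Recovering the patterns.** Let $b=(b_1,\dots,b_m)$ be the labels of one group, and let $\zeta$ be its pattern. We claim that for all large $m$ and every subspace $V\ne\{0\}$,
$$H(\zeta|\zeta\bmod V)\le mc\dim V-\tfrac12\pi_2^m. \tag{17}$$
Write $\mathcal Q=\mathcal Q_V$. By (11), we have $H(b|\zeta)=h(\mu)\ge\pi_2^m\log2$. Hence
$$H(\zeta|\zeta\bmod V)=H(b|\zeta\bmod V)-H(b|\zeta)\le mF_\pi(\mathcal Q)+H(\mathcal Q(b)|\zeta\bmod V)-\pi_2^m\log2. \tag{18}$$
The middle term on the right is at most $\log d$, because $\zeta\bmod V$ and $b_1$ together determine $\mathcal Q(b)$. By Lemma 1(a) and the definition of $\gamma^*$,
$$F_\pi(\mathcal Q)\le c\operatorname{rk}\mathcal Q\le c\dim V.$$
If either inequality is strict, then the gap is at least a positive constant depending only on $\pi$, since there are finitely many pairs $(\mathcal Q,\dim V)$. In that case, (17) follows from (18) for large $m$.

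Suppose instead that both are equalities. By Lemma 1(c), $\mathcal Q=\mathcal P_k$ for some $k\ge2$ with $F_k=\bar F_k$. Comparing dimensions shows that $V$ is spanned by $\{e_u-e_v:u,v\le k\}$. Thus $\zeta\bmod V$ is the pattern obtained after merging the labels $1,\dots,k$, and the middle term in (18) equals $h(s_k^m,\pi_{k+1}^m,\dots,\pi_d^m)$.

This term is zero if $k=d$. If $k<d$, then Lemma 1(b) gives $\pi_{k+1}<\pi_k\le\pi_2$, so the term is $O(m\theta^m)$ by (11). Since $\theta<\pi_2$ and $\log2>\frac12$, we again obtain (17).

There are $\lfloor p/m\rfloor$ groups and $\dim V\le d$. By (17) and both parts of Lemma 3, stratified tests therefore recover all the patterns at any cost above $\gamma^*-\pi_2^m/(dm)$.

**Step 3: Finding the rare pure groups.** It remains to determine the cell of $\mathcal P_{t-1}$ to which each pure group belongs. With probability $1-o(1)$ over the patterns, the total conditional entropy of these cells is
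$$\frac pm\,h(\mu_1+\dots+\mu_{t-1},\mu_t,\dots,\mu_d)+o(p)=O(p\theta^m)+o(p),$$
where we have used (11) and $\pi_t\le\theta$. Perform Bernoulli tests on all the leaders, and subtract the known contributions of the impure groups. By Lemma 3, a cost of $O(\theta^m)$ suffices to recover the cells. These tests can be chosen in advance, so the design is non-adaptive. Altogether,
$$\Gamma_t\le\gamma^*-\frac{\pi_2^m}{dm}+O(\theta^m),$$
which is strictly below $\gamma^*$ for a sufficiently large fixed $m$. ∎
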